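# A Space Folding Framework for Two-Step Density-Ratio Estimation: Separately Fitted Models Suffice Exactly for Online Learnable Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** A density ratio, or equivalently a class posterior, can be estimated directly from two samples. It can also be estimated in two steps, by fitting one model to each sample and dividing. Vapnik's principle advises against the second route, but that route is not obviously limited, since the errors of the two models may cancel.

**Objectives:** Determine when some two-step method succeeds, given that the log-ratio lies in a known bounded class and the distributions are otherwise arbitrary.

**Methods:** Each sample is split into batches, and a scalar measure records how far a test point must be folded to reach each batch. The score is a soft minimum of these measures, averaged over temperatures. The lower bounds use Ramsey's theorem and random codes.

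**Results:** Uniformly consistent two-step estimation is possible if and only if the class is online learnable. It is therefore impossible for one-dimensional thresholds. For the bounded-norm kernel logistic model with $m$ observations per class, the minimax two-step risk is $\Theta(1/\sqrt{\log m})$. Direct estimation achieves $O(m^{-1/4})$ in both cases.

**Conclusions:** The results identify exactly when Vapnik's principle must be followed to obtain uniform consistency. They also show that ignoring it can cost exponentially many observations when consistency remains possible.

## 1. Introduction

The ratio of two probability densities determines class posteriors, importance weights and likelihood-ratio tests. A generative method estimates it by modelling each distribution on its own. This is convenient when the samples belong to different owners, or when classes are added over time. Kumar et al. [1] recently built a federated method of this kind. Their clients model batches of same-class data, measure how far a test point must be *folded* onto each model, and report the smallest value.

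The literature on density ratios recommends the opposite approach. It appeals to Vapnik's principle [2, 3], according to which one should not solve a harder problem, here density estimation, as an intermediate step. That argument does not yield a lower bound, because a two-step method needs only an accurate quotient, and both of its models may be poor. This paper determines what separate fitting can achieve.

### 1.1 Requirements

A complete answer should meet four requirements.

- **R1 (Arbitrary Distributions):** Only the ratio is restricted, so neither distribution need be learnable.
- **R2 (Arbitrary Methods):** Lower bounds cover all ways of fitting the two models, including randomized and computationally unbounded ones.
- **R3 (Exact Criterion):** The condition for success is both necessary and sufficient.
- **R4 (Sharp Cost):** The loss relative to direct estimation is quantified for a standard model.

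**Problem Setting and Scope.** We study two independent samples of a fixed size and a bounded density ratio. In classification terms, the log-odds function belongs to a known class up to a free intercept. Our concern is sample size rather than running time.

### 1.2 State of the Art

#### 1.2.1 Direct Density-Ratio Estimation

Sugiyama et al. [3] develop direct estimators from Vapnik's principle. Convergence rates are available for convex risk minimization [4] and for local methods [5, 6]. Recent work still motivates direct estimation by the difficulty of recovering two densities [7]. These analyses do not bound the performance of the best two-step method.

#### 1.2.2 Generative and Discriminative Classification

Comparisons such as [8, 9, 10] fix a particular generative model, typically Gaussian or naive Bayes. Goldberg [11] allows arbitrary scores fitted separately to each class, and gives algorithms for noise-free classification by the larger score. Long, Servedio and Simon [12] construct a special family of sources that can be classified discriminatively but by no generative learner.

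Palmer and Goldberg [13] treat overlapping classes. They show that the posterior is learnable if each class distribution is learnable in Kullback–Leibler divergence. They close by asking when weaker approximations of the class distributions suffice.

#### 1.2.3 Online Learnability

Rakhlin, Sridharan and Tewari [14] characterize online learnability by the sequential fat-shattering dimension, which extends the Littlestone dimension to real-valued classes. Classes of infinite dimension contain long threshold patterns [16, 17]. Alon et al. [16] combine this fact with Ramsey's theorem to obtain lower bounds for private learning.

### 1.3 Research Gap

The sufficient condition of [13] does not meet R1, and the comparisons in [8–10] do not meet R2. The separation in [12] concerns one restricted family of distributions and gives no criterion. To our knowledge, it has remained open which classes of ratios admit distribution-free two-step estimation, even for thresholds. The best two-step rate for the logistic model has also been unknown.

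### 1.4 Contributions

**Characterization.** A bounded class of log-ratios admits uniformly consistent two-step estimation exactly when it is online learnable (Theorem 3). This answers a distribution-free form of the question in [13] for posteriors with bounded log-odds.

**A General Estimator.** One deterministic scoring rule, applied to both samples, suffices for every online learnable class (Theorem 1).

**Impossibility at Every Sample Size.** For every other class, the risk is bounded below by a constant independent of the sample size (Theorem 2). This holds even if the two learners know their labels and share randomness.

**Minimax Rate.** For the kernel logistic model, two-step estimation with mean absolute error $\varepsilon$ has sample complexity $\exp(\Theta(1/\varepsilon^2))$ (Theorems 4 and 5).

### 1.5 The Proposed Framework

**Step 1. Folding Measure.** We turn a potential from online learning into a measure of the discrepancy between a point and a batch.

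**Step 2. Soft Selection.** We show that batches with small discrepancy reproduce, on average, the value of any fixed function of the class at the test point.

**Step 3. Score.** We deduce that a soft minimum responds to reweighting approximately as a log-density does.

**Step 4. Converse.** On a suitable set of points, the loss of any two-step estimator is almost independent of how the two samples interleave. This rules out thresholds.

**Steps 5 and 6. Kernel Logistic Model.** Gaussian perturbation gives the upper bound, and a reduction from support-size estimation gives the lower bound.

### 1.6 Novelty

**Idea Taken from [1].** We adopt the idea of summarizing a class at a test point by a scalar discrepancy from that class's own data. The output in [1] is the indicator of the best class, so it cannot represent intermediate posterior values. Our score resembles the smallest folding measure over batches in [1], but has a different measure and a soft minimum, so that the numerical difference of two scores estimates the log-ratio. No bound from [1] is used.

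**Other Borrowed Ideas.** The potential in Step 1 follows martingale renorming [18] and online relaxations [19]. Step 2 is an energy-decrement argument of the kind used for regularity lemmas. Step 4 uses the strategy of [16] and the stability of Hilbert space [20]. Steps 5 and 6 use estimation in Gaussian noise [21], Shannon's random codes, and localization by noisy observations [22].

### 1.7 Organization

Section 2 defines the problem, Section 3 develops the six steps, and Section 4 concludes. Appendices A–E contain the deferred proofs.

## 2. Mathematical Prerequisites

### 2.1 Notations

- $\mathcal X$ is a measurable space, and $Pf=\int f\,dP$. Logarithms are natural.
- $\mathcal W$ is a nonempty class of measurable functions $\mathcal X\to[-1,1]$. Any other uniform bound changes only constants.
- As is usual, we assume that every member of $\mathcal W$ is a pointwise limit of a sequence from a fixed countable subclass.
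- $\bar z$ is the empirical distribution of a tuple $z$.
- $\|P-P'\|_{\mathcal W}=\sup_{w\in\mathcal W}|Pw-P'w|$.

### 2.2 Definitions

For a distribution $Q$ and a bounded function $w$, define the tilted distribution $Q_w$ by

$$
\log\frac{dQ_w}{dQ}=\ell_{Q,w}:=w-\log Qe^{w}.
$$

If $|w|\le1$, then $|\ell_{Q,w}|\le2$.

**Definition 1 (Two-Step Estimator).** A two-step estimator is a pair of measurable real-valued scores $F_1(S,x)$ and $F_0(T,x)$, where $S,T\in\mathcal X^m$. Both may depend on a shared random seed $\omega$ that is independent of the data. For independent $S\sim Q_w^m$, $T\sim Q^m$ and $x\sim Q$, the error is

$$
\epsilon=F_1(S,x)-F_0(T,x)-\ell_{Q,w}(x).
$$

The minimax risk and its truncated version are

$$
R_m(\mathcal W)=\inf_{F_0,F_1}\ \sup_{Q,\,w\in\mathcal W}\mathbb E|\epsilon|,
\qquad
\bar R_m(\mathcal W)=\inf_{F_0,F_1}\ \sup_{Q,\,w\in\mathcal W}\mathbb E\min(1,|\epsilon|).
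$$

**Remark 1 (Densities and Posteriors).** Every quotient of separately fitted positive densities is covered, by taking the scores to be log-densities. Conversely, scores that are bounded above can be shifted by a common constant so that $e^{F_i}\le1$. They then define densities with respect to any fixed probability measure, with the unused mass placed on a dummy point.

With equal class priors, the posterior is the logistic sigmoid of $\ell_{Q,w}$. Its estimation error lies between $\min(1,|\epsilon|)/25$ and $\min(1,|\epsilon|)$. Thus $\bar R_m$ is, up to constants, the minimax error of generative posterior estimation.

### 2.3 Online Learnability

Consider a complete binary tree whose nodes carry points $x_\nu\in\mathcal X$ and real witnesses $s_\nu$. The class $\mathcal W$ *$\gamma$-shatters* the tree if, for each path, some $w\in\mathcal W$ satisfies $w(x_\nu)\ge s_\nu+\gamma/2$ at every right turn and $w(x_\nu)\le s_\nu-\gamma/2$ at every left turn. The sequential fat-shattering dimension $\mathrm{fat}_\gamma(\mathcal W)$ is the supremum of the depths of such trees.

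The sequential Rademacher complexity is

$$
\mathfrak R_n(\mathcal W)=\sup_{(x_t)}\ \mathbb E\sup_{w\in\mathcal W}\frac1n\sum_{t=1}^n\sigma_t\,w\big(x_t(\sigma_1,\dots,\sigma_{t-1})\big),
$$

where the $\sigma_t$ are independent uniform signs. The dual class $\mathcal W^*$ consists of the functions $w\mapsto w(x)$, for $x\in\mathcal X$. We use three known facts.

- **F1** [14]. A class of $[-1,1]$-valued functions is online learnable under absolute loss if and only if $\mathfrak R_n\to0$, and if and only if $\mathrm{fat}_\gamma<\infty$ for all $\gamma>0$.
- **F2** [15, Proposition 3]. A bounded class is online learnable if and only if its dual is.
- **F3** (symmetrization). $\Delta_k:=\sup_P\mathbb E_{z\sim P^k}\|\bar z-P\|_{\mathcal W}\le4\mathfrak R_k(\mathcal W)+k^{-1/2}$.

**Remark 2 (The Direct Benchmark).** The following argument is standard; see [3, 4]. Let $r_m$ be the worst-case ordinary Rademacher complexity of $\mathcal W$. Choose $v\in\mathcal W$ to maximize $\bar Sv-\log\bar Te^v$ up to $m^{-1/2}$. In the population, this objective falls short of its value at $w$ by $\mathrm{KL}(Q_w\|Q_v)$. Symmetrization and contraction bound the expected shortfall by $O(r_m+m^{-1/2})$. Since $Q|\ell_{Q,v}-\ell_{Q,w}|\le e^2\|Q_v-Q_w\|_1$, Pinsker's inequality gives risk $O\big((r_m+m^{-1/2})^{1/2}\big)$.

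## 3. Space Folding Framework for Two-Step Estimation

In Steps 1–3, $\mathcal W$ is online learnable. The score constructed there is bounded, so its risk is continuous under pointwise limits of $w$. We may therefore assume in those steps that $\mathcal W$ is countable.

Fix $\beta\in(0,1]$. By F1–F3, we can choose $n$ and then $k$ such that

$$
\mathfrak R_n(\mathcal W^*)\le\beta,\qquad 2(n+1)\Delta_k\le\beta. \tag{1}
$$

Set

$$
D=4(n+1),\qquad J=\lceil D/\beta\rceil,\qquad \Lambda_j=(2kD/\beta)^j.
$$

### 3.1 Step 1: A Folding Measure Adapted to the Class

For bounded $f:\mathcal X\to\mathbb R$, define

$$
U_0(f)=\sup_x f(x),\qquad
U_{i+1}(f)=\sup_{w\in\mathcal W}\frac{U_i(f+w)+U_i(f-w)}2,\qquad
U=\frac1n\sum_{i=0}^{n-1}U_i.
$$

Let $\mathcal G$ be the countable set of finite sums of members of $\mathcal W\cup-\mathcal W$, including the empty sum. Let $\operatorname{len}(f)$ be the least number of terms needed to express $f$. Put

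$$
L(f,P)=U(f)-Pf+\beta\operatorname{len}(f),\qquad H(P)=\inf_{f\in\mathcal G}L(f,P).
$$

**Definition 2 (Folding Measure).** For a batch $z\in\mathcal X^k$, let $f_z$ be the first function, in a fixed enumeration of $\mathcal G$, with $L(f_z,\bar z)\le H(\bar z)+\beta$. The folding measure of $x$ relative to $z$ is

$$
\Gamma_z(x)=U(f_z)-f_z(x)+\beta\operatorname{len}(f_z).
$$

This function is jointly measurable, and $P\Gamma_z=L(f_z,P)$. It plays the role that the squared distance from $x$ to the batch mean plays in a Hilbert space.

**Proposition 1 (Properties of the Folding Measure).** *We have $0\le\Gamma_z\le D$. For every distribution $P$ and batch $z$,*

$$
P\Gamma_z\ge H(P)+\|P-\bar z\|_{\mathcal W}-5\beta, \tag{2}
$$

$$
\mathbb E_{z'\sim P^k}\,P\Gamma_{z'}\le H(P)+2\beta. \tag{3}
$$

*Proof.* See Appendix A. ∎

### 3.2 Step 2: Soft Selection of Batches

For a distribution $P$ and a point $x$, define a distribution over batches by

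$$
G_j^P(dz\mid x)\ \propto\ e^{-\Lambda_j\Gamma_z(x)}\,P^k(dz).
$$

**Proposition 2 (Selected Batches Reproduce the Test Point).** *For every $P$ and every $w\in\mathcal W$,*

$$
\frac1J\sum_{j=1}^J\ \mathbb E_{x\sim P}\ \mathbb E_{z\sim G_j^P(\cdot\mid x)}\,|\bar zw-w(x)|\le9\beta .
$$

*Proof.* See Appendix B. ∎

The bound holds for each fixed $w$. It does not require any batch to be close to $x$ in $\|\cdot\|_{\mathcal W}$, and so it needs no compactness of the domain.

### 3.3 Step 3: The Score and Its Risk

Form $r=\lfloor m/k\rfloor$ disjoint batches $z^1,\dots,z^r$ from $S$, and define

$$
F(S,x)=\frac1{Jk}\sum_{j=1}^J\log\Big(\frac1r\sum_{i=1}^re^{-\Lambda_j\Gamma_{z^i}(x)}\Big). \tag{4}
$$

**Theorem 1 (Risk of the Folding Score).** *If $r\ge e^{2\Lambda_JD}/\beta^2$, then the estimator $F_0=F_1=F$ satisfies $\mathbb E|\epsilon|\le70\beta$ for all $Q$ and all $w\in\mathcal W$.*

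*Proof.* Define the population score

$$
\Phi(P,x)=\frac1{Jk}\sum_{j=1}^J\log\mathbb E_{z\sim P^k}\,e^{-\Lambda_j\Gamma_z(x)}.
$$

**Part 1: Sampling error.** The summands inside each logarithm of (4) are independent and lie in $[e^{-\Lambda_JD},1]$. The logarithm is $e^{\Lambda_JD}$-Lipschitz on this interval. Hence, for all $P$ and $x$,

$$
\mathbb E_{S\sim P^m}|F(S,x)-\Phi(P,x)|\le e^{\Lambda_JD}/\sqrt r\le\beta .
$$

**Part 2: Response to tilting.** Let $P_s=Q_{sw}$ for $s\in[0,1]$. The density of $P_s^k$ with respect to $Q^k$ is $e^{sk\,\bar zw}/(Qe^{sw})^k$. Differentiation gives

$$
\frac{d}{ds}\Phi(P_s,x)=\frac1J\sum_{j=1}^J\mathbb E_{z\sim G_j^{P_s}(\cdot\mid x)}[\bar zw]-P_sw,
\qquad
\frac d{ds}\ell_{Q,sw}(x)=w(x)-P_sw .
$$

Subtracting and integrating, we obtain

$$
\Phi(Q_w,x)-\Phi(Q,x)-\ell_{Q,w}(x)=\int_0^1\frac1J\sum_{j=1}^J\mathbb E_{z\sim G_j^{P_s}(\cdot\mid x)}[\bar zw-w(x)]\,ds. \tag{5}
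$$

**Part 3: Combination.** We have $dQ/dP_s\le e^2$. Applying Proposition 2 to each $P_s$ bounds the $L^1(Q)$ norm of (5) by $9e^2\beta$. The two sampling errors add at most $2\beta$, and $9e^2+2<70$. ∎

**Remark 3 (Many Clients).** Suppose that client $c$ samples from $Q_{w_c}$, with $w_c\in\mathcal W$ and $Q$ unknown. The proof shows that its score approximates $\ell_{Q,w_c}(x)+\Phi(Q,x)$. The second term is common to all clients. All pairwise ratios can therefore be estimated from one scalar per client and test point.

### 3.4 Step 4: Necessity of Online Learnability

**Theorem 2 (Impossibility at Every Sample Size).** *If $\mathcal W$ is not online learnable, there is $c>0$ such that $\bar R_m(\mathcal W)\ge c$ for all $m$.*

*Proof.* The argument has four parts.

**Part 1: Threshold patterns.** Appendix C provides numbers $a<b$ in $[-1,1]$ with the following property. For all $N$ and $\delta>0$, there are points $x_1,\dots,x_N$ and functions $w_1,\dots,w_N\in\mathcal W$ with

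$$
|w_j(x_i)-a|\le\delta\quad(i<j),\qquad |w_j(x_i)-b|\le\delta\quad(i>j). \tag{6}
$$

Put $\lambda=e^{b-a}\in(1,e^2]$.

**Part 2: Reduction to ranks.** Fix $m$ and an estimator. Permuting each sample at random does not change its risk. We may therefore assume that

$$
\mathcal L_t(S,T,x)=\mathbb E_\omega\min\big(1,|F_1(S,x)-F_0(T,x)-t|\big)
$$

is invariant under reordering $S$ or $T$. As a function $g(t)$, this quantity takes values in $[0,1]$, is 1-Lipschitz, and satisfies

$$
g(t)+g(t')\ge\min(1,|t-t'|). \tag{7}
$$

Fix any $n$ and $\delta$, and take $N$ large enough. Appendix D gives indices $h_1<\dots<h_n$ in $\{1,\dots,N\}$ and functions $g_{r,r'}$ with the same three properties, such that

$$
|\mathcal L_t(S,T,x)-g_{r,r'}(t)|\le\delta\qquad(|t|\le2). \tag{8}
$$

Here the $2m+1$ points of $(S,T,x)$ have distinct indices among the $h_i$. The ranks $r$ and $r'$ count the members of $S$ and $T$ whose indices precede that of $x$.

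**Part 3: Ranks do not determine the ratio.** Draw $\alpha$ uniformly from $(1/\lambda,1)$, and define $\tau\in(0,1)$ by $\alpha\tau+\lambda\alpha(1-\tau)=1$. Let $p_\alpha$ be the density equal to $\alpha$ on $[0,\tau]$ and to $\lambda\alpha$ on $(\tau,1]$.

Independently draw $m$ points from $p_\alpha$, $m$ uniform points, and a uniform test point $v$. Let $r,r'$ be the ranks of $v$ in the two samples. Appendix E shows that all nonnegative functions satisfying (7) obey

$$
\mathbb E\,g_{r,r'}(\log p_\alpha(v))\ge c(\lambda)>0, \tag{9}
$$

where $c(\lambda)$ does not depend on $m$.

**Part 4: Discretization.** Let $Q$ be the law of $x_{h_i}$ for uniform $i\in\{1,\dots,n\}$. Given $\alpha$, put $j=\lceil n\tau\rceil$ and $w=w_{h_j}$. By (6),

$$
Qe^w=\frac{e^a}{\alpha}\big(1+O(\delta+1/n)\big).
$$

Thus, for $i\ne j$, the number $\ell_{Q,w}(x_{h_i})$ is within $O(\delta+1/n)$ of the value of $\log p_\alpha$ on $((i-1)/n,i/n]$.

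Send each point $y$ drawn in Part 3 to the index $h_{\lceil ny\rceil}$. The resulting indices can be coupled with those of $(S,T,x)\sim Q_w^m\times Q^m\times Q$ so that they agree except with probability $O(m\delta+m/n)$. They are distinct and different from $h_j$ except with probability $O(m^2/n)$.

By (8), (9) and the Lipschitz property, the truncated risk averaged over $\alpha$ is at least

$$
c(\lambda)-O(m\delta+m^2/n).
$$

Letting $\delta\to0$ and $n\to\infty$ completes the proof. ∎

**Theorem 3 (Characterization).** *The following are equivalent:*

1. *$R_m(\mathcal W)\to0$.*
2. *$\inf_m\bar R_m(\mathcal W)=0$.*
3. *$\mathrm{fat}_\gamma(\mathcal W)<\infty$ for every $\gamma>0$, that is, $\mathcal W$ is online learnable.*

*When they hold, a single deterministic rule can be used for both samples.*

*Proof.* Statement 1 implies statement 2 because $\bar R_m\le R_m$. Theorem 2 shows that 2 implies 3, and Theorem 1 shows that 3 implies 1. ∎

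**Remark 4 (Thresholds).** For $\{0,1\}$-valued classes, the criterion is finite Littlestone dimension, whereas finite VC dimension suffices for direct estimation. The class $\{\mathbf 1[x\le\theta]:\theta\in\mathbb R\}$ separates the two. Its density ratios take only two values and can be estimated directly at rate $O(m^{-1/4})$, but no two-step method is uniformly consistent.

### 3.5 Step 5: A Score for the Kernel Logistic Model

Let $\mathcal X$ be the unit ball of $\ell^2$, and let $\mathcal W_{\rm lin}=\{\langle\theta,\cdot\rangle:\|\theta\|\le1\}$. Through its feature map, the unit ball of any separable reproducing kernel Hilbert space with kernel bounded by 1 is covered by the next bound.

**Theorem 4 (Upper Bound).** *For $m\ge2$,*

$$
R_m(\mathcal W_{\rm lin})\le e^2\sqrt{32/\log m}+4m^{-1/4}.
$$

*Proof.* Let $\xi=(\xi_i)$ be a sequence of independent standard Gaussians, and write $\xi(z)=\sum_i\xi_iz_i$. For $t>0$, put

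$$
V_{x,\xi}(z)=\exp\Big(\sqrt t\,\xi(z-x)-\frac t2\|z-x\|^2\Big),\qquad
\Psi(P,x)=\mathbb E_\xi\log PV_{x,\xi}.
$$

Both learners use the deterministic score $F(S,x)=\Psi(\bar S,x)$.

**Part 1: Response to tilting.** Suppose that $x\sim P$ and that we observe the sequence $Y=\sqrt t\,x+\xi$. By the Cameron–Martin formula, the posterior of $x$ is $P$ reweighted by $\exp(\sqrt t\,Y(z)-t\|z\|^2/2)$. As a function of $z$, this weight is proportional to $V_{x,\xi}(z)$. Hence, for $w=\langle\theta,\cdot\rangle$,

$$
\widehat w_P(x,\xi):=\frac{P(wV_{x,\xi})}{PV_{x,\xi}}=\mathbb E[w(x)\mid Y].
$$

The estimate $Y(\theta)/\sqrt t$ has mean squared error at most $1/t$, and the posterior mean does no worse. Thus $\mathbb E|\widehat w_P(x,\xi)-w(x)|\le t^{-1/2}$ for every $P$.

Differentiating along $P_s=Q_{sw}$ as in (5) gives

$$
\Psi(Q_w,x)-\Psi(Q,x)-\ell_{Q,w}(x)=\int_0^1\mathbb E_\xi\big[\widehat w_{P_s}(x,\xi)-w(x)\big]\,ds .
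$$

Since $dQ/dP_s\le e^2$, this expression has $L^1(Q)$ norm at most $e^2/\sqrt t$.

**Part 2: Sampling error.** Fix $P$ and $x$, and let $S\sim P^m$. Put $A=PV_{x,\xi}$ and $\widehat A=\bar SV_{x,\xi}$. Since $\|z-x\|\le2$,

$$
\mathbb E_\xi V_{x,\xi}(z)^2\le e^{4t},\qquad \mathbb E_\xi V_{x,\xi}(z)^{-2}\le e^{12t}.
$$

It follows that $\mathbb E(\widehat A-A)^2\le e^{4t}/m$. By Jensen's inequality, $\mathbb EA^{-2}$ and $\mathbb E\widehat A^{-2}$ are at most $e^{12t}$. The Cauchy–Schwarz inequality now gives

$$
\mathbb E|\log\widehat A-\log A|\le\mathbb E\big[|\widehat A-A|\,(A^{-1}+\widehat A^{-1})\big]\le2e^{8t}/\sqrt m .
$$

**Part 3: Combination.** The total risk is at most $e^2/\sqrt t+4e^{8t}/\sqrt m$. Take $t=(\log m)/32$. ∎

### 3.6 Step 6: The Matching Lower Bound

**Theorem 5 (Lower Bound).** *There is an absolute constant $c>0$ such that, for all $m\ge2$,*

$$
R_m(\mathcal W_{\rm lin})\ge\frac c{\sqrt{\log m}},\qquad
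\bar R_m(\mathcal W_{\rm lin})\ge\frac c{(\log m)^{3/2}} .
$$

*Both bounds already hold in dimension $O(\log m)$.*

*Proof.* Fix an estimator with worst-case risk $\rho$ and worst-case truncated risk $\bar\rho$. Put

$$
M_0=100m^2,\qquad q=\big\lceil\sqrt{24\log M_0}\big\rceil,\qquad d=q^2,\qquad K=q^3 .
$$

**Part 1: A path of tilts.** Let $M\in\{M_0,M_0^2\}$. Draw a code of independent uniform words $c_1,\dots,c_M\in\{\pm1\}^d$. Draw a uniform index $I$, and let $x=c_I/q$, which is a unit vector. Draw $y\in\{\pm1\}^d$ with probability proportional to $e^{\langle y,c_I\rangle}$. Its coordinates are independent noisy copies of those of $c_I$.

Let $P_0$ be the empirical distribution of the points $c_i/q$. For $1\le j\le d$ and $(j-1)q\le s<jq$, define

$$
w_s(z)=y_jz_j,\qquad P_{s+1}=(P_s)_{w_s}.
$$

Each $w_s$ belongs to $\mathcal W_{\rm lin}$. By Bayes' rule, $P_{jq}$ is the conditional law of $x$ given the code and $y_1,\dots,y_j$. These variables determine $P_s$ and $w_s$ for $(j-1)q\le s<jq$. For such $s$, the distribution $P_{jq}$ is a tilt of $P_s$ by a function bounded by 1 on the support, so $dP_{jq}/dP_s\le e^2$.

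**Part 2: Telescoping.** Given the code and $y$, draw samples $S_s,T_s\sim P_s^m$ independently of each other and of $x$. Using one seed throughout, set

$$
\epsilon_s=F_1(S_{s+1},x)-F_0(T_s,x)-\ell_{P_s,w_s}(x),\qquad
\epsilon_s'=F_1(S_s,x)-F_0(T_s,x).
$$

These are the errors on the instances $(P_s,w_s)$ and $(P_s,0)$. By Part 1, each has expected absolute value at most $e^2\rho$ and expected truncated absolute value at most $e^2\bar\rho$. Therefore

$$
\Sigma:=\sum_{s=0}^{K-1}(\epsilon_s-\epsilon'_s)=F_1(S_K,x)-F_1(S_0,x)-\log\frac{dP_K}{dP_0}(x)
$$

satisfies

$$
\mathbb E|\Sigma|\le2e^2K\rho,\qquad \mathbb E\min(1,|\Sigma|)\le2e^2K\bar\rho. \tag{10}
$$

**Part 3: The end of the path.** Let $B=\sum_{i\ne I}e^{\langle y,c_i-c_I\rangle}$. Then $(dP_K/dP_0)(x)=M/(1+B)$, and $P_K$ gives mass at most $B$ to points other than $x$. Subadditivity of the square root and independence of the coordinates give

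$$
\mathbb E\sqrt B\le M\Big(\frac{\cosh^2(1/2)}{\cosh1}\Big)^{d}\le Me^{-d/6}\le M_0^{-2}.
$$

Hence $B\le1/M_0$ and $S_K=(x,\dots,x)$, except with probability at most $M_0^{-3/2}+m/M_0\le0.011$. When both hold, the statistic

$$
Z=F_1((x,\dots,x),x)-F_1(S_0,x)
$$

satisfies

$$
|Z-\log M|\le|\Sigma|+0.01. \tag{11}
$$

**Part 4: Indistinguishability.** The statistic $Z$ depends only on $(S_0,x,\omega)$. The $m+1$ indices that generate $(S_0,x)$ are distinct except with probability at most $m^2/M\le0.01$. For both values of $M$, the law of $(S_0,x)$ is therefore within total variation distance $0.01$ of the law of $m+1$ independent uniform points of the scaled cube.

The two events $\{|Z-\log M|<\frac12\log M_0\}$, for $M=M_0$ and $M=M_0^2$, are disjoint. One of them has probability at most $1/2$ under the uniform law. For that value of $M$, (11) gives

$$
\Pr\big[|\Sigma|\ge\tfrac12\log M_0-0.01\big]\ge0.5-0.01-0.011>0.4 .
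$$

Since $\frac12\log M_0-0.01\ge\frac13\log M_0>1$, inequality (10) yields

$$
2e^2K\rho\ge\tfrac{0.4}3\log M_0,\qquad 2e^2K\bar\rho\ge0.4 .
$$

Finally, $\log M_0=\Theta(\log m)$ and $K=\Theta((\log m)^{3/2})$. ∎

**Remark 5 (The Harder Intermediate Problem).** Inequality (11) gives Vapnik's principle a concrete meaning. On these instances, a sufficiently accurate two-step estimator of ratios also estimates $\log M$, the log-size of the support of $P_0$. A direct estimator never has to determine this quantity.

### 3.7 Summary

| Class of log-ratios | Direct risk | Optimal two-step risk |
|---|---|---|
| Online learnable | Tends to 0 | Tends to 0 |
| $r_m\to0$, not online learnable | Tends to 0 | Bounded away from 0 |
| Thresholds on $\mathbb R$ | $O(m^{-1/4})$ | $\Theta(1)$ |
| Kernel logistic model | $O(m^{-1/4})$ | $\Theta(1/\sqrt{\log m})$ |

## 4. Conclusion

Two separately fitted models can have an accurate quotient even when neither distribution is learnable. For bounded log-ratios, this can be guaranteed over all base distributions exactly when the class is online learnable, and a soft minimum of batch folding measures achieves it. In the kernel logistic model, the optimal two-step method still needs exponentially more observations than a direct method.

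The study has three limitations. The general sample bound of Theorem 1 is doubly exponential in its parameters, and we do not claim that it is optimal. For the truncated risk of the kernel logistic model, our bounds leave the exponent of $\log m$ between $1/2$ and $3/2$. Unbounded log-ratios are outside the characterization.

## Appendix A. Proof of Proposition 1

Unrolling the recursion gives

$$
U_i(f)=\sup_{(w_t)}\mathbb E\sup_x\Big[f(x)+\sum_{t=1}^i\sigma_t\,w_t(\sigma_1,\dots,\sigma_{t-1})(x)\Big].
$$

Each $U_i$ is convex, so $U_i\le U_{i+1}$. By (1), $U_n(f)\le U_0(f)+n\beta$. Consequently,

$$
\sup f\le U(f)\le\sup f+n\beta .
$$

For $v\in\mathcal W\cup-\mathcal W$, the recursion also gives

$$
U(f+v)+U(f-v)\le\frac2n\sum_{i=1}^nU_i(f)\le2U(f)+2\beta. \tag{12}
$$

We have $L(f,P)\ge\beta\operatorname{len}(f)$ and $L(0,P)\le n\beta$. Thus $\operatorname{len}(f_z)\le n+1$, and the infimum defining $H$ can be restricted to $\operatorname{len}(f)\le n+1$. It follows that

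$$
0\le\Gamma_z\le2(n+1)+n\beta+(n+1)\beta\le D.
$$

It also follows that $H$ and $L(f_z,\cdot)$ are $(n+1)$-Lipschitz in $\|\cdot\|_{\mathcal W}$.

By (12),

$$
\begin{aligned}
H(P)+H(\bar z)&\le L(f_z+v,P)+L(f_z-v,\bar z)\\
&\le L(f_z,P)+L(f_z,\bar z)+4\beta-(Pv-\bar zv).
\end{aligned}
$$

Substituting $L(f_z,\bar z)\le H(\bar z)+\beta$ and taking the supremum over $v$ proves (2).

The two Lipschitz bounds give

$$
L(f_{z'},P)\le H(P)+\beta+2(n+1)\|P-\bar z'\|_{\mathcal W}.
$$

Taking expectations and using (1) proves (3). ∎

## Appendix B. Proof of Proposition 2

For each $j\ge1$, draw $x\sim P$ and $z\sim G_j^P(\cdot\mid x)$, and put

$$
u_j=\mathbb E\,\Gamma_z(x)\in[0,D],\qquad b_j=\mathbb E|w(x)-\bar zw| .
$$

We show that $b_j\le u_j-u_{j+1}+8\beta$.

Let $\sigma\in\{\pm1\}$ be the sign of $w(x)-\bar zw$, with $\sigma=1$ in case of a tie. Let $\Pi$ be the conditional law of $x$ given $(z,\sigma)$. It exists by Bayes' formula, since $(x,z)$ has a density with respect to $P\times P^k$. Then

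$$
b_j=\mathbb E[\sigma(\Pi w-\bar zw)]\le\mathbb E\|\Pi-\bar z\|_{\mathcal W}.
$$

Given $(z,\sigma)$, draw $z'\sim\Pi^k$ independently of $x$. Applying (2) and (3) to $\Pi$ gives

$$
u_j\ge\mathbb EH(\Pi)+b_j-5\beta,\qquad
\mathbb E\,\Gamma_{z'}(x)\le\mathbb EH(\Pi)+2\beta .
$$

Therefore

$$
b_j\le u_j-\mathbb E\,\Gamma_{z'}(x)+7\beta. \tag{13}
$$

Let $\kappa_x=\mathbb E[\Pi^k\mid x]$ be the conditional law of $z'$ given $x$. The density of $G_j^P(\cdot\mid x)$ with respect to $P^k$ is at most $e^{\Lambda_jD}$, so the mutual information satisfies $I(x;z)\le\Lambda_jD$. By convexity of relative entropy,

$$
\mathbb E\,\mathrm{KL}(\kappa_x\|P^k)\le k\,\mathbb E\,\mathrm{KL}(\Pi\|P)=k\,I(x;z,\sigma)\le k(\Lambda_jD+\log2)\le\beta\Lambda_{j+1}.
$$

By the Gibbs variational principle, $G_{j+1}^P(\cdot\mid x)$ minimizes

$$
\kappa\mapsto\Lambda_{j+1}\,\mathbb E_{z\sim\kappa}\Gamma_z(x)+\mathrm{KL}(\kappa\|P^k).
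$$

Compare it with $\kappa_x$, discard its own nonnegative relative entropy, and average over $x$. This gives

$$
u_{j+1}\le\mathbb E\,\Gamma_{z'}(x)+\beta .
$$

Together with (13), we obtain $b_j\le u_j-u_{j+1}+8\beta$. Averaging over $j\le J$ gives at most $D/J+8\beta\le9\beta$. ∎

## Appendix C. Proof of Property (6)

Extractions of this kind are known [16, 17]. We prove the form that we need. By F1, $\mathrm{fat}_\gamma(\mathcal W)=\infty$ for some $\gamma>0$. Fix $\eta>0$.

A subtree of depth 1 is a single node. A subtree of depth $h+1$ is a node together with one subtree of depth $h$ among its left descendants and one among its right descendants. Subtrees of shattered trees are shattered. We use the standard tree Ramsey lemma: for any $h$ and any finite number of colours, every node colouring of a sufficiently deep complete binary tree has a monochromatic subtree of depth $h$. The two-colour case is in [16], and the general case follows by iteration.

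Start with $\mathcal W_1=\mathcal W$ and a very deep $\gamma$-shattered tree. At stage $i$, choose any $w_i\in\mathcal W_i$. Pass to a subtree on whose points $w_i$ varies by at most $\eta$. Let $x_i$ and $s_i$ be the point and witness at its root.

- If $s_i\ge w_i(x_i)$, keep the right subtree and set $\mathcal W_{i+1}=\{w\in\mathcal W_i:w(x_i)\ge s_i+\gamma/2\}$.
- Otherwise, keep the left subtree and set $\mathcal W_{i+1}=\{w\in\mathcal W_i:w(x_i)\le s_i-\gamma/2\}$.

The retained class shatters the retained tree, so a deep enough initial tree allows any prescribed number of stages. For $i<j$, we have $|w_i(x_j)-w_i(x_i)|\le\eta$ and $|w_j(x_i)-w_i(x_i)|\ge\gamma/2$. Hence

$$
|w_j(x_i)-w_i(x_j)|\ge\gamma/2-\eta .
$$

Ramsey's theorem for pairs gives a subsequence of any prescribed length $N$ on which each of $w_j(x_i)$ and $w_i(x_j)$, for $i<j$, is constant up to $\eta$. Let $N\to\infty$ and $\eta\to0$, and take a limit point $(a,b)$ of the two constants. Then $|a-b|\ge\gamma/2$, and (6) holds for all $N$ and $\delta$. Reversing the indices if necessary makes $a<b$. ∎

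## Appendix D. Proof of Inequality (8)

**A Hilbert space representation.** In the $L^2$ space of the seed distribution times Lebesgue measure, define the unit vectors

$$
\varphi_{S,x}(\omega,y)=\mathbf 1[0\le y-F_1(S,x)\le1],\qquad
\psi_{T,x,t}(\omega,y)=\mathbf 1[0\le y-F_0(T,x)-t\le1].
$$

Two unit intervals at offset $u$ overlap in length $1-\min(1,|u|)$. Thus

$$
1-\mathcal L_t(S,T,x)=\langle\varphi_{S,x},\psi_{T,x,t}\rangle. \tag{14}
$$

**A homogeneous set.** Put $\eta=\delta/(3m^2+3)$, and fix a finite $\eta$-dense grid in $[-2,2]$. A *pattern* is a word with $m$ letters S, $m$ letters T and one letter X. A pattern $p$ and a set $A$ of $2m+1$ indices determine a triple $(S,T,x)$, by reading $A$ in increasing order. Denote its loss by $\mathcal L_t(A,p)$.

Colour $A$ by the integers $\lfloor\mathcal L_t(A,p)/\eta\rfloor$, over all patterns and grid values. For large $N$, Ramsey's theorem gives indices $h_1<\dots<h_n$ whose $(2m+1)$-subsets all have the same colour. We may take $n$ as large as we wish, because (8) passes to subsets. Fix one such $(2m+1)$-subset $A_0$.

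**Adjacent exchanges.** Suppose that $p'$ is obtained from $p$ by replacing an adjacent pair ST with TS. Assign the letters before this pair to the smallest indices, and the letters after it to the largest. This leaves $n'=n-2m+1$ free indices in between.

Fix a grid value $t$. Let $\varphi_i$ be the first vector in (14) when the movable S occupies the $i$-th free index. Let $\psi_j$ be the second vector when the movable T occupies the $j$-th. By homogeneity, $\langle\varphi_i,\psi_j\rangle$ is within $\eta$ of $1-\mathcal L_t(A_0,p)$ for $i<j$, and within $\eta$ of $1-\mathcal L_t(A_0,p')$ for $i>j$.

Hilbert's inequality [23] states that the matrix with zero diagonal and off-diagonal entries $1/(j-i)$ has operator norm at most $\pi$. Applying it in each coordinate of an orthonormal basis, followed by Cauchy–Schwarz, gives

$$
\Big|\sum_{i\ne j}\frac{\langle\varphi_i,\psi_j\rangle}{j-i}\Big|\le\pi n'.
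$$

Since $\sum_{i<j}1/(j-i)\ge n'(\log n'-1)$, for large $n$ we obtain

$$
|\mathcal L_t(A_0,p)-\mathcal L_t(A_0,p')|\le2\eta+\frac{\pi}{\log n'-1}\le3\eta .
$$

**Conclusion.** Two patterns with the same ranks $(r,r')$ are connected by at most $m^2$ such exchanges. Choose one pattern $p_{r,r'}$ for each pair of ranks, and set $g_{r,r'}(t)=\mathcal L_t(A_0,p_{r,r'})$ for all real $t$. These functions have the three required properties. Homogeneity contributes an error of $\eta$, the exchanges contribute $3m^2\eta$, and rounding $t$ to the grid contributes $2\eta$. The total is $\delta$. ∎

## Appendix E. Proof of Inequality (9)

Let $u=\int_0^vp_\alpha$. Given $(\alpha,v)$, the ranks are independent, with $r\sim\mathrm{Bin}(m,u)$ and $r'\sim\mathrm{Bin}(m,v)$. Write $\bar g_{u,v}(t)=\mathbb E\,g_{r,r'}(t)$ under this law. This function also satisfies (7).

There are two cases.

- If $v<\tau$, then $\alpha=u/v$, and the target $\log p_\alpha(v)$ equals $t_1=\log(u/v)$.
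- If $v>\tau$, then $\lambda\alpha=(1-u)/(1-v)$, and the target equals $t_2=\log\frac{1-u}{1-v}$.

Consider the nonempty open set

$$
\mathcal O=\Big\{(u,v)\in(0,1)^2:\ \sqrt\lambda<\frac{v(1-u)}{u(1-v)}<\lambda\Big\}.
$$

Every point of $\mathcal O$ arises in both cases. To see this, note that $v/u$ and $(1-u)/(1-v)$ both lie in $(1,\lambda)$, so both formulas give an admissible $\alpha$. Moreover, $\tau-v$ has the sign of $\alpha v+\lambda\alpha(1-v)-1$. The inequality $v(1-u)<\lambda u(1-v)$ makes this expression positive for the first value of $\alpha$ and negative for the second.

The density of $(\alpha,v)$ is at least 1, and $|\partial u/\partial\alpha|\le\lambda$ in both cases. Each case therefore contributes at least $1/\lambda$ to the density of $(u,v)$ on $\mathcal O$. On this set, $t_2-t_1>\frac12\log\lambda$, and $\frac12\log\lambda\le1$. By (7),

$$
\mathbb E\,g_{r,r'}(\log p_\alpha(v))\ge\frac1\lambda\int_{\mathcal O}\big[\bar g_{u,v}(t_1)+\bar g_{u,v}(t_2)\big]\,du\,dv\ge\frac{\operatorname{area}(\mathcal O)\log\lambda}{2\lambda}=:c(\lambda).\qquad∎
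$$
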